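# Optimal steady states and Skiba points for a class of control problems with rough data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study discounted harvesting of a single stock when the rent is strictly concave in the harvest and the data are as rough as Brownian motion in the stock variable. If the potential of the problem is a Brownian motion with drift and the adjustment loss does not depend on the stock, the law of the optimal policy can be found exactly. The optimal steady states form a renewal process of explicit density, with one Skiba point between neighbors.

We then take a smooth model with a single nondegenerate interior steady state, at which marginal rent is positive, and add ε times a Brownian motion to its growth function. As ε → 0 the number of optimal steady states does not tend to one. Its limit law has unbounded support and depends on one dimensionless discount rate r. For large r the number is asymptotic to an explicit multiple of r².

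**JEL classification:** C61; C62; Q20

**Keywords:** Feedback Policies; Skiba Points; Reflected Diffusions; Renewal Processes

## 1 Introduction

The steady states of a harvesting problem are usually found from a golden rule, which involves the derivative of the growth function. Sandal and Berge 2004 work instead with an integral equation for the feedback policy. They ask only that the growth function be continuous, and their equation contains no derivative with respect to the stock. This suggests a question that the golden rule cannot address: what does the optimal policy look like when the data are nowhere differentiable?

We answer it for Brownian roughness. The randomness lies in the shape of the functions, which the manager knows, and the dynamics are deterministic. With a reflection term added, the integral equation becomes a stochastic differential equation in the stock variable. Solving it once from each side gives the value function (Proposition 1).

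There are two main results. Proposition 2 gives the complete law of the policy in a spatially homogeneous model. Propositions 3 and 4 show that arbitrarily slight roughness splits a nondegenerate steady state into a random number of optimal steady states, and use the homogeneous model to count them. We also prove factorial convergence of a reflected form of the Sandal–Berge iteration for Brownian potentials.

Multiple steady states and indifference thresholds in smooth models go back to Skiba 1978 and Dechert and Nishimura 1983. Brownian payoff functions were used by Callander 2011 in a model of search. The closest mathematical work is that of Abramson and Evans 2014 and Evans and Ouaki 2019 on the Lipschitz minorant of Brownian motion. They obtain a renewal structure, explicit laws and a path decomposition. In our terms they treat an adjustment loss proportional to speed, where the stock may jump at once to its destination and the problem becomes static.

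The exact solutions for conservation laws with white noise initial data, Groeneboom 1989 and Ouaki 2020, also concern a Brownian term paid only at the end point. Here it is paid along the whole path, under a general strictly convex loss. We know of no earlier exact solution in this setting.

## 2 The Model

For $\delta>0$ consider

$$V(x)=\sup\int_0^\infty e^{-\delta t}\Pi(x(t),u(t))\,dt,\qquad \dot x=f(x)-u,\quad x(0)=x. \tag{1}$$

The stock lies in $X$, which is $\mathbb R$ or a compact interval containing the origin. The harvest lies in a closed interval $U$. Admissible paths are bounded and locally absolutely continuous. Throughout, $B$ is a two-sided standard Brownian motion with $B(0)=0$.

### 2.1 The Reflected Feedback Equations

#### 2.1.1 Definitions and assumptions

**A1** $f$ is continuous, with values in the interior of $U$.

**A2** $\Pi$ and $\Pi_u$ are continuous and $\Pi$ is strictly concave in $u$. If $U$ is unbounded, then $\Pi/|u|\to-\infty$ as $|u|\to\infty$, locally uniformly in $x$.

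Following Sandal and Berge, put

$$S(x)=\Pi(x,f(x)),\qquad \mu(x)=\Pi_u(x,f(x)),\qquad \psi(x)=-S(x)+\delta\int_0^x\mu(s)\,ds .$$

We call $\psi$ the *potential*. The *adjustment loss* at velocity $v$ is

$$D(x,v)=S(x)-\mu(x)v-\Pi(x,f(x)-v)\ge0,$$

with $D=\infty$ if $f(x)-v\notin U$. Let $N=\delta V-S$ and $W=\psi-N$. Integrating $\mu\dot x$ by parts, as in Spence and Starrett 1975, gives

$$N(x)=\sup\ \delta\int_0^\infty e^{-\delta t}\{\psi(x)-\psi(x(t))-D(x(t),\dot x(t))\}\,dt\ \ge 0. \tag{2}$$

**Definition 1** *Steady states and Skiba points*

The set of optimal steady states is $\Omega=\{x: N(x)=0\}$. A Skiba point is a point outside $\Omega$ from which both an increasing and a decreasing path are optimal.

For $n\ge0$ define

$$b_\pm(x,n)=\delta\inf_{v>0}\frac{n+D(x,\pm v)}{v}. \tag{3}$$

These functions are continuous. In $n$ they are concave, increasing and unbounded, and they vanish only at $n=0$. By strict convexity of $D$, for $n>0$ there is a unique minimizer $v_\pm(x,n)>0$, and it is continuous. The *sweeps* $N_\pm\ge0$ are continuous solutions of

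$$dN_-=d\psi-b_-(x,N_-)\,dx+dL_-,\qquad dN_+=d\psi+b_+(x,N_+)\,dx-dL_+ . \tag{4}$$

Here $L_\pm$ is continuous, nondecreasing, and locally constant where $N_\pm>0$. The second equation has the form of the first when read from right to left. On a compact $X$ we start $N_-$ from zero at the left end and $N_+$ from zero at the right end.

If $u=f\mp v_\pm$ is interior to $U$, the first order condition in (3) gives $\Pi+(f-u)\Pi_u-S=n$ and $b_\pm=\delta|\Pi_u-\mu|$. Thus Eqs. (4) without $L_\pm$ are the Sandal–Berge equation on the two sides of its reference point.

**Lemma 1** *Existence and comparison*

*On $[x_0,x_1]$ the first of Eqs. (4) has a unique solution for each initial value $n_0\ge0$. For two solutions, $(N_--\tilde N_-)^+$ is nonincreasing. The solutions converge uniformly if $\psi$ and $b_-$ converge uniformly on bounded sets.*

**Proof:** By Skorokhod's lemma (Revuz and Yor 1999, Ch. VI) the equation is equivalent to

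$$N_-(x)=\max\Big\{n_0+g(x),\ \max_{x_0\le y\le x}\big(g(x)-g(y)\big)\Big\},\qquad g(x)=\psi(x)-\psi(x_0)-\int_{x_0}^x b_-(s,N_-)\,ds. \tag{5}$$

The right side maps the continuous functions with values in $[0,n_0+\operatorname{osc}\psi]$ continuously into an equicontinuous subset of that set. Schauder's theorem gives a solution. Where $N_->\tilde N_-$ we have $dL_-=0$, and hence $d(N_--\tilde N_-)\le0$. This gives comparison and uniqueness. The last claim follows from equicontinuity and uniqueness. □

#### 2.1.2 The value function

Solving a Hamilton–Jacobi equation by passes in opposite directions is a familiar numerical idea, see Zhao 2005. We need a version for continuous data. Put $\Delta=N_--N_+$. Where both sweeps are positive the rough term cancels, so that $\Delta$ is $C^1$ and

$$\Delta'=-b_-(x,N_-)-b_+(x,N_+)<0. \tag{6}$$

**Proposition 1** *Two sweeps*

*Suppose every point of $X$ has a zero of $N_-$ weakly to its left and a zero of $N_+$ weakly to its right, as is automatic for compact $X$. Then:*

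1. *$N=\max(N_-,N_+)$.*
2. *If $N_\pm(x)=N(x)>0$, it is optimal to follow $\dot x=\pm v_\pm(x,N(x))$ toward the nearest point of $\Omega$ on that side, and to rest there on arrival. $W$ strictly decreases during the motion.*
3. *The Skiba points are the zeros of $\Delta$ outside $\Omega$. Each component of $X\setminus\Omega$ contains at most one.*
4. *If $z\in\Omega$ and $C$ bounds $b_\pm(s,N(s))$ between $z$ and $y$, then*
$$\psi(y)\ge\psi(z)-C|y-z|. \tag{7}$$

**Proof:** Put $\bar N=\max(N_-,N_+)$ and $\bar W=\psi-\bar N$. If $N_-(x)=\bar N(x)$, then $\bar W\le\psi-N_-$ with equality at $x$. By (4), the upper right Dini derivative of $\bar W$ at $x$ is then at most $b_-(x,\bar N)$. Otherwise $N_+>N_-$ near $x$, and $\bar W'=-b_+<0$. Together with the mirror argument this gives, for $x<y$,

$$-\int_x^y b_+(s,\bar N)\,ds\le \bar W(y)-\bar W(x)\le\int_x^y b_-(s,\bar N)\,ds. \tag{8}$$

By (8) and (3), every admissible path satisfies

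$$\frac{d}{dt}\bar W(x(t))\ge-\delta\{\bar N+D(x,\dot x)\}\quad\text{a.e.} \tag{9}$$

Integrating $\frac d{dt}(e^{-\delta t}\bar W)$ shows that the expression maximized in (2) is at most $\bar N(x)$. Equality holds exactly when it holds a.e. in (9).

At a zero of $\bar N$, resting gives equality. Suppose $N_-(x)=\bar N(x)>0$, and let $z$ be the last zero of $N_-$ before $x$. By (6), all zeros of $\Delta$ in $(z,x]$ are strict downcrossings. Since $\Delta(x)\ge0$, we have $\Delta>0$ on $(z,x)$. Hence $\bar N(z)=0$ and $\bar W'=b_->0$ on $(z,x)$, so the path in item 2 gives equality. The other direction is symmetric. This proves items 1 and 2.

Where $\Delta>0$, equality in (9) forces $\dot x=-v_-$, and where $\Delta<0$ it forces $\dot x=v_+$. With item 2 and (6) this proves item 3. Item 4 follows from (8), because $\psi\ge W$ with equality on $\Omega$. □

#### 2.1.3 Stability properties

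**Lemma 2** *Steady states attract from both sides*

*In Proposition 1 let $D$ be nonrandom, and let $\psi$ be $\sigma B$ plus a nonrandom $C^1$ function, with $\sigma>0$. Suppose $N_-(x)$ depends only on the increments of $B$ to the left of $x$, and $N_+(x)$ only on those to the right. Then almost surely the following holds for all $z\in\Omega$ interior to $X$. If $z$ is the right end of a component of $X\setminus\Omega$, then $\Delta<0$ just left of $z$. If it is a left end, then $\Delta>0$ just right of $z$. In particular, isolated points of $\Omega$ interior to $X$ are strict local minima of $W$.*

**Proof:** If the first claim fails, then $\Delta>0$ on $[q,z)$ for some rational $q$. Thus $z$ is the first zero of $N_-$ after $q$, which is a stopping time. At each of these countably many stopping times the lower right derivative of $\psi$ is almost surely $-\infty$. This contradicts (7). The second claim is symmetric. Finally, $W'=-b_+$ where $\Delta<0$ and $W'=b_-$ where $\Delta>0$. □

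**Lemma 3** *Persistence*

*Let a sequence of problems satisfy the conclusions of Proposition 1, with $\psi^j\to\psi$ and $N^j\to N$ uniformly on a compact interval $J$. Suppose the sets $\Omega^j\cap J$ and $\Omega\cap J$ all lie in one finite set. Suppose also that each point of $\Omega\cap J$ is interior to $J$ and is a strict local minimum of $W$. Then $\Omega^j\cap J=\Omega\cap J$ for large $j$.*

**Proof:** A point of the finite set where $N>0$ is eventually outside $\Omega^j$. Conversely, let $z\in\Omega\cap J$. For large $j$, $W^j$ has a local minimum in any prescribed neighborhood of $z$. By item 2 of Proposition 1 this minimum lies in $\Omega^j$. If the neighborhood contains no other point of the finite set, it equals $z$. □

The finite set will come from a result of Abramson and Evans 2014 (Theorems 1.1(a), 2.6 and 3.1). For each $a>0$ the set

$$\mathcal Z_a=\{y:\ B(y')\ge B(y)-a|y'-y|\ \text{ for all } y'\in\mathbb R\} \tag{10}$$

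is almost surely locally finite, and it is a stationary renewal process.

### 2.2 A Brownian Potential

The homogeneous model is defined by the following assumption.

**H** $X=\mathbb R$, the loss $D=D(v)$ is nonrandom and independent of $x$, and $\psi(x)=mx+\sigma B(x)$ with $\sigma>0$.

Let $Y_\pm$ be the diffusion on $[0,\infty)$, reflected at zero, with generator $\frac12\sigma^2\partial_n^2-(b_\pm(n)\pm m)\partial_n$. Its normalized speed density is

$$\pi_\pm(n)=\frac1{Z_\pm}\exp\Big\{-\frac2{\sigma^2}\int_0^n(b_\pm(s)\pm m)\,ds\Big\}. \tag{11}$$

The normalizing constant $Z_\pm$ is finite because $b_\pm\to\infty$. Such a diffusion is recurrent, has $\pi_\pm$ as its only stationary law, and is reversible under that law (Borodin and Salminen 2002, Ch. II).

**Lemma 4** *Stationary sweeps*

*Under H there are jointly stationary and ergodic sweeps satisfying the hypotheses of Proposition 1 and Lemma 2. Read in either direction, $N_\pm$ is a stationary copy of $Y_\pm$.*

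**Proof:** Start $N_-$ from zero at $-R$. By Lemma 1 the solutions increase with $R$. Choose $n_0$ with $b_-(n_0)>m$. Looking back to the last point where the solution was at most $n_0$, we see that its value at $x$ is at most

$$n_0+\sup_{y\le x}\{\psi(x)-\psi(y)-b_-(n_0)(x-y)\}<\infty .$$

By Lemma 1 the limit as $R\to\infty$ solves (4). It depends only on increments to the left and commutes with shifts. It is therefore a stationary copy of $Y_-$. Construct $N_+$ in the same way from the right. The remaining claims follow from recurrence, reversibility and the ergodicity of Brownian increments. □

We call an interval between neighboring points of $\Omega$ a *cell*, and put

$$A(h)=\frac1\delta\int_0^h\{b_-(n)+b_+(n)\}\,dn .$$

**Proposition 2** *The law of the optimal policy*

*Assume H.*

1. *Almost surely $\Omega$ is locally finite and unbounded in both directions, and each cell contains exactly one Skiba point.*
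2. *$\Omega$ is a stationary renewal process of density*
$$\rho=\frac{\sigma^2}{2Z_-Z_+}. \tag{12}$$
*The restrictions of $N$ to the successive cells in $(0,\infty)$ are, up to translation, independent and identically distributed.*
3. *In such a cell let $s$ be the Skiba point and $h=N(s)$. Then $A(h)$ is exponential with mean $\sigma^2/(2\delta)$. Given $h$, the two parts $N(s-\cdot)$ and $N(s+\cdot)$ are independent copies of $Y_-$ and $Y_+$, started at $h$ and stopped at zero.*

By Proposition 1 this determines the law of the optimal velocity $f-u$ as a function of the stock.

**Proof:** (i) We count Skiba points by the method of Rice 1945. Take nonnegative continuous functions $g$ and $\phi$, with compact supports in $\mathbb R$ and in $(2\eta_0,\infty)$, where $\eta_0>0$. Take nonnegative bounded continuous functionals $\Phi_\pm$ on $C[0,\infty)$. For $0\le y\le\eta_0$ put

$$G(x)=g(x)\,\phi(N_-(x))\,\Phi_-(N_-(x-\cdot))\,\Phi_+(N_+(x+\cdot)),\qquad F(y)=\sum_{x:\,\Delta(x)=y}G(x).$$

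Both sweeps exceed $\eta_0$ at every point that contributes to $F(y)$. By (6), one sweep vanishes between any two such points. By (4), $\psi$ then oscillates by more than $\eta_0$ between them. They are therefore separated by one of the successive points at which $\psi$ has moved by $\eta_0/2$, and those points form a renewal process. Hence $\sup_yF(y)$ is integrable.

On the compact set $\{x\in\operatorname{supp}g:N_-(x)\ge2\eta_0\}$, the zeros of $\Delta$ are simple and finite in number, by (6). Since $G$ is continuous and vanishes off this set, $F(y)\to F(0)$ as $y\to0$. A change of variables gives

$$\frac1\eta\int_0^\eta F(y)\,dy=\frac1\eta\int G(x)\,\mathbf 1\{0\le\Delta(x)\le\eta\}\,\{b_-(N_-)+b_+(N_+)\}\,dx .$$

For fixed $x$, the paths $N_-(x-\cdot)$ and $N_+(x+\cdot)$ depend on disjoint increments of $B$. By Lemma 4 they are independent stationary copies of $Y_-$ and $Y_+$. Write $E_n$ for expectation when the diffusion starts at $n$. By Lemma 1, $E_n\Phi_\pm(Y_\pm)$ is continuous in $n$. Taking expectations and letting $\eta\to0$, we obtain

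$$EF(0)=\int g\,dx\int_0^\infty\phi(n)\,E_n\Phi_-(Y_-)\,E_n\Phi_+(Y_+)\,(b_-+b_+)\,\pi_-\pi_+\,dn .$$

The drift $m$ cancels in the exponent of $\pi_-\pi_+$, and

$$(b_-+b_+)\,\pi_-\pi_+=\rho\cdot\frac{2\delta}{\sigma^2}A'(n)\,e^{-2\delta A(n)/\sigma^2}. \tag{13}$$

Thus the Skiba points have density $\rho\in(0,\infty)$. Within its component of $\mathbb R\setminus\Omega$, a Skiba point has $N=N_-$ on its left and $N=N_+$ on its right. So the law seen from a typical Skiba point (the Palm law) is the one in item 3.

(ii) By ergodicity the Skiba points are unbounded in both directions. A component of $\mathbb R\setminus\Omega$ contains at most one of them, so all components are bounded. By Lemma 2 each contains exactly one. The part of $\Omega$ between consecutive Skiba points is therefore a nonempty closed interval. It is a single point, since $P(N(x)=0)=0$ implies that $\Omega$ has measure zero. This proves item 1 and (12).

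(iii) Let $\mathcal F_x$ be the augmented filtration generated by $N_+(y)$, $y\le x$. By reversibility, $N_+$ is strong Markov in this filtration. The increment of $L_+$ over an interval is a local time. It is the limit of $\sigma^2/(2\eta)$ times the length of the part of the interval where $N_+<\eta$ (Revuz and Yor 1999, Ch. VI). So (4) recovers the increments of $\psi$ on any interval from the path of $N_+$ there.

It follows that $N_-$ is adapted, and that the positive points $z_1<z_2<\cdots$ of $\Omega$ are stopping times. Both sweeps vanish at $z_j$, so $N_-(z_j+\cdot)$ is a fixed functional of $N_+(z_j+\cdot)$. The strong Markov property now shows that the cells are independent and identically distributed. Averages over cells converge to their common law by the law of large numbers, and to the Palm law by the ergodic theorem. The two laws therefore agree. □

**Remark:** Let $\mathcal H(x,\lambda)=\max_u\{\Pi+\lambda(f-u)\}$. By (3), $\mathcal H-S\le n$ exactly when $-b_-(n)\le\delta(\lambda-\mu)\le b_+(n)$. Hence $A(h)$ is the area between the graph of $\mathcal H(s,\cdot)$ and the chord over the two optimal shadow prices at $s$. Its law depends on neither $D$ nor $m$.

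As a check, formally put $b_\pm\equiv a>|m|$ and $\sigma=1$. Then (12) gives $2(a^2-m^2)$, in agreement with Theorem 1.1(a) of Abramson and Evans.

### 2.3 A Slightly Rough Growth Function

Let $X$ and $U$ be compact, with $0$ interior to $X$. Let $\Pi$ and $f_0$ be $C^2$, with $\Pi_{uu}<0$ and $f_0$ satisfying A1. We assume that the potential $\psi_0$ of this smooth model has a single nondegenerate critical point, at which marginal rent is positive:

$$x\psi_0'(x)>0\ \ (x\ne0),\qquad k=\psi_0''(0)>0,\qquad \mu_*=\Pi_u(0,f_0(0))>0. \tag{14}$$

Put

$$c=-\tfrac12\Pi_{uu}(0,f_0(0)),\qquad r=\delta\sqrt{2c/k}. \tag{15}$$

Let $\Omega_\varepsilon$ be the set of optimal steady states for the growth function $f_0+\varepsilon B$. The event that this function violates A1 has probability tending to zero, and we disregard it.

**Proposition 3** *Splitting of the steady state*

*Under these assumptions, as $\varepsilon\to0$ the law of $\varepsilon^{-2/3}\Omega_\varepsilon$ converges in total variation to that of the set $\hat\Omega$ of optimal steady states for*

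$$X=\mathbb R,\qquad\hat\psi(y)=\tfrac12ky^2+\mu_*B(y),\qquad\hat D(v)=cv^2. \tag{16}$$

*The number $K=\#\hat\Omega$ is almost surely finite, and its law depends only on $r$. For every $r>0$ and every $j$, $P(K\ge j)>0$.*

The exponent $2/3$ is the usual one for Brownian motion near the bottom of a parabola, see Chernoff 1964.

**Proof:** Put $\ell=\varepsilon^{2/3}$. By Brownian scaling we may realize the perturbation as $-\ell^2B(x/\ell)$, with one $B$ for all $\ell$. Fix a path with $|B(y)|\le C(1+|y|)$. Constants $C$ may depend on this path but not on $\ell$. We show that almost surely $\Omega_\varepsilon/\ell=\hat\Omega$ for all small $\ell$.

By (2), $\Omega_\varepsilon/\ell$ is the set of optimal steady states on $X/\ell$ for

$$\psi^\ell(y)=\ell^{-2}\{\psi_\varepsilon(\ell y)-\psi_0(0)\},\qquad D^\ell(y,v)=\ell^{-2}D_\varepsilon(\ell y,\ell v).$$

By Taylor's formula there are positive constants such that, for small $\ell$, $D^\ell\ge c_1v^2$ everywhere and $D^\ell\le c_2v^2$ for $|v|\le c_3/\ell$. Also $D^\ell\to\hat D$ and $\psi^\ell\to\hat\psi$ locally uniformly. Hence the functions (3) converge uniformly on bounded sets.

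(i) *The steady states stay bounded.* Write $\psi^\ell=p+q$, where $p(y)=\ell^{-2}\{\psi_0(\ell y)-\psi_0(0)\}$. Then $|q(y)|\le C(1+|y|)$, and (14) gives $yp'(y)\ge k_0y^2$ for some $k_0>0$. For small fixed $\kappa>0$ the path $ye^{-\kappa t}$ is admissible, and (2) gives

$$N^\ell(y)\ge\Big(\frac{k_0\kappa}{\delta+2\kappa}-c_2\kappa^2\Big)y^2-C(1+|y|).$$

Choose $\kappa$ so that the bracket is positive. There is then an integer $R$ such that all steady states lie in $[-R+1,R-1]$ for small $\ell$. The same estimate applies to the data (16) on any interval $[-R',R']$.

The optimal paths of Proposition 1 run monotonically toward steady states. Restricting the stock to $J=[-R,R]$ therefore does not change $N$ on $J$. This also holds for (16) on $\mathbb R$, since admissible paths are bounded. Lemma 1 and Proposition 1 now give $N^\ell\to\hat N$ uniformly on $J$.

(ii) *They lie in a fixed finite set.* Let $F(x,z)=\Pi(x,f_0(x)+z)-\Pi(x,f_0(x))$. Then $F_x=O(|z|)$, and $F_z\to\mu_*$ as $(x,z)\to0$. The mean value theorem gives, uniformly for $y,y'\in J$ and small $\ell$,

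$$\psi^\ell(y')-\psi^\ell(y)=\tilde\mu\,\{B(y')-B(y)\}+O(|y'-y|),\qquad\text{with some }\tilde\mu\ge\mu_*/2 .$$

The same holds for $\hat\psi$. By (7), each steady state $y$ satisfies $B(y')\ge B(y)-C|y'-y|$ for $y'\in J$. For $y'\notin J$ we have $|y'-y|\ge1$, and the inequality follows from the growth bound on $B$ with a larger $C$.

All the steady states thus lie in $\mathcal Z_a\cap J$ for one integer $a$, and this set is almost surely finite. Lemmas 2 and 3 give $\Omega_\varepsilon/\ell=\hat\Omega$ for small $\ell$. This proves convergence in total variation, and also $K<\infty$.

(iii) *Scaling.* A change of the units of time, stock and rent turns (16) into

$$\delta=1,\qquad D=\tfrac12v^2,\qquad\psi(y)=B(y)+\frac{y^2}{2r^2}. \tag{17}$$

So the law of $K$ depends only on $r$.

(iv) *The support is unbounded.* In (17), with positive probability $\psi\ge-1$ everywhere, while $\psi(3i)\le1$ and $\psi\ge18$ on $[3i+1,3i+2]$ for $i=1,\dots,j$. Call these intervals barriers. Along the optimal path from $3i$ we have $W\le1$, and $W$ is the remaining cost $\int e^{-t}(\psi+\frac12\dot y^2)\,dt$.

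Suppose this path reaches a barrier and spends time $\tau$ in it. The remaining cost on arrival is at least $-1+18/e$ if $\tau\ge1$. If $\tau<1$ the path crosses the barrier, and the cost is at least $-1+e^{-1}(18\tau+1/(2\tau))\ge-1+6/e$. Both bounds exceed 1. So no barrier is reached, and the $j$ paths tend to distinct steady states. □

**Remark:** By (2), every global minimizer of the potential is an optimal steady state. Since $\hat\psi$ almost surely has just one, the proof shows that the same holds for $\psi_\varepsilon$ with probability tending to one. The single minimum assumed by Sandal and Berge therefore does not prevent the splitting.

**Proposition 4** *The number of steady states*

*Let $Z(m)=\int_0^\infty p\,e^{mp^2-2p^3/3}\,dp$. As $r\to\infty$,*

$$\frac K{r^2}\longrightarrow\int_{-\infty}^\infty\frac{dm}{2Z(m)Z(-m)}\qquad\text{in }L^2. \tag{18}$$

Numerically the constant is about 3.2. Near the point $mr^2$, the problem (17) resembles the homogeneous model with drift $m$, and the integrand is the density (12) of that model. The proof is in Appendix A.

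### 2.4 The Iteration Scheme

On $X=[x_0,x_1]$, Eq. (5) suggests the scheme

$$n_0=0,\qquad n_{j+1}(x)=\max_{x_0\le y\le x}\Big\{\psi(x)-\psi(y)-\int_y^xb_-(s,n_j(s))\,ds\Big\}. \tag{19}$$

With $y$ frozen at the reference point, this is the Sandal–Berge iteration from the seed $u_0=f$. For smooth data it can fail. If $x_0=0$, $\psi=\frac12kx^2$ and $D=cv^2$, then $n_1=\psi$ and $n_2=(1-r)^+\psi$, so the iterates cycle when $r\ge1$. Brownian roughness removes this obstruction.

**Proposition 5** *Convergence at every discount rate*

*Let $X$ be compact and let $\psi$ be $\sigma B$ plus a nonrandom $C^1$ function, with $\sigma>0$. Let $D$ be nonrandom and $O(v^2)$ as $v\to0$, uniformly in $x$. For every $\delta>0$ there is almost surely a finite $I$ such that*

$$n_{2j}\le N_-\le n_{2j+1},\qquad|n_j-N_-|\le\frac{I^j}{j!}\max N_- .$$

*The mirror scheme converges in the same way to $N_+$.*

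**Proof:** The map (19) reverses order and fixes $N_-$, which gives the bracketing. By concavity of $b_-$,

$$|n_{j+1}-N_-|(x)\le\int_{x_0}^x\frac{b_-(s,N_-)}{N_-}\,|n_j-N_-|\,ds,$$

provided $N_->0$ a.e. Induction gives the bound with $I=\int_X b_-(s,N_-)/N_-\,ds$.

Now $N_-$ is a continuous semimartingale with quadratic variation $\sigma^2dx$, and its local times are almost surely bounded in the level. The occupation formula gives $N_->0$ a.e. and $\int_X N_-^{-1/2}ds<\infty$. Since $b_-\le C\sqrt n$ on bounded sets, $I$ is finite. □

## 3 Examples from resource management

### 3.1 Quadratic Rent

The Bluefin Tuna rent treated by Sandal and Berge has the form $\Pi=\gamma(x)u-cu^2-\alpha(x)$. For any rent of this form, with $U=\mathbb R$,

$$D=cv^2,\qquad v_\pm=\sqrt{n/c},\qquad b_\pm=2\delta\sqrt{cn}.$$

Suppose the stock dependent cost $\alpha$ is such that H holds.

**Proposition 6** *Closed formulae*

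1. *For every $m$, the size $\Theta$ of the jump in the optimal harvest at a typical Skiba point satisfies $P(\Theta>\theta)=\exp\{-2\delta c^2\theta^3/(3\sigma^2)\}$.*
2. *For $m=0$,*
$$\rho=\frac{8}{3^{4/3}\,\Gamma(5/3)^2}\Big(\frac{c\,\delta^2}{\sigma}\Big)^{2/3}.$$
3. *For $m=0$, the optimal path from a typical Skiba point, in either fixed direction, comes to rest at a finite time $T$ with*
$$P(T>t)=(2e^{3\delta t}-1)^{-2/3}.$$
*From a fixed initial stock, $e^{3\delta T}$ has the law of $1+\max(\gamma_1,\gamma_2)/\gamma_3$, where the $\gamma_i$ are independent standard gamma variables of shape $2/3$.*

**Proof:** We have $\Theta=2\sqrt{h/c}$ and $A(h)=c^2\Theta^3/3$, which gives item 1. For $m=0$ put $G(n)=an^{3/2}$ with $a=8\delta\sqrt c/(3\sigma^2)$. Then $\pi_\pm\propto e^{-G}$ and $Z_\pm=\Gamma(5/3)a^{-2/3}$, which gives item 2.

Along the optimal path, $N$ follows $Y_\pm$ with distance as the clock, and distance is covered at speed $\sqrt{N/c}$. By this time change and Itô's formula, until it reaches zero $G$ satisfies

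$$dG=\delta(1-3G)\,dt+\sqrt{6\delta G}\,dw$$

for a Brownian motion $w$. Thus $e^{3\delta t}G$ is a squared Bessel process of dimension $2/3$ in the clock $(e^{3\delta t}-1)/2$. Started at $G_0$, that process hits zero at a time distributed as $G_0/(2\gamma_3)$ (Göing-Jaeschke and Yor 2003). Hence $e^{3\delta T}$ has the law of $1+G_0/\gamma_3$.

At a Skiba point $2G_0$ is standard exponential, so $P(T>t)=E\exp\{-2\gamma_3(e^{3\delta t}-1)\}$, as claimed. At a fixed stock, $G(N_-)$ and $G(N_+)$ are independent gamma variables of shape $2/3$, and $G_0$ is the larger. □

The transition times depend on neither $c$ nor $\sigma$. For example, a fixed initial stock is at rest by time $(\ln2)/(3\delta)$ with probability exactly $1/3$.

### 3.2 Concave Growth

Let $\Pi=\Pi(u)$ with $\Pi'>0>\Pi''$, and let $f_0''<0$, as for logistic growth. Suppose the golden rule $f_0'=\delta$ has an interior solution, which we take as origin. Since $\psi_0'=\Pi'(f_0)(\delta-f_0')$, condition (14) holds, and at the golden rule

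$$r^2=\frac{\delta^2\,\Pi''}{\Pi'\,f_0''}.$$

Propositions 3 and 4 therefore apply on compact $X$ and $U$ satisfying A1. With the other quantities fixed, the splitting becomes arbitrarily strong as the curvature of the growth function at the golden rule tends to zero.

## 4 Summary and discussion

The integral form of the feedback equation remains meaningful for data with no derivative. For a Brownian potential its two reflected solutions are independent at each stock level, and their difference is smooth wherever both are positive. These two facts give the exact law of the homogeneous model.

For the smooth models of Section 2.3, the location of the steady state is robust to Brownian roughness, but its uniqueness is not. The amplitude $\varepsilon$ sets the width $\varepsilon^{2/3}$ of the cluster of steady states and drops out of the limit law of their number. Outside the cluster the stock is still driven toward it.

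We have no closed form for the law of $K$ at finite $r$. The exact formulae also rely on a single state variable and on independent increments, and we make no claim for other kinds of roughness.

## A Details, Proposition 4

We use the units of (17), and $C$ now denotes absolute constants. Seen from the point $mr^2$, the potential is, up to a constant and a shift of the Brownian increments,

$$\psi^r(y)=my+B(y)+\frac{y^2}{2r^2}.$$

For $1\le r\le\infty$ let $K_r(m)$ be the number of its optimal steady states in $[0,1]$. For $r=\infty$ this is the homogeneous model with $b_\pm=\sqrt{2n}$. Substituting $n=p^2/2$ in (11) and (12) gives

$$EK_\infty(m)=\frac1{2Z(m)Z(-m)}.$$

(i) *Local convergence of values.* Put $\xi=1+\sup_y|B(y)|/(1+|y|)$, which has moments of all orders, and $\Lambda=\xi+|m|$. For $|y|\le2$ and any displacement $d$,

$$\Big|\psi^r(y)-\psi^r(y+d)+md+\frac{d^2}{2r^2}\Big|\le C\xi(1+|d|). \tag{20}$$

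Let $\|\cdot\|$ be the norm of $L^2(e^{-t}dt)$. For a path $y+d(t)$ with $d(0)=0$, integration by parts gives $\|d\|\le2\|\dot d\|$. The integral in (2) is therefore at most $C\Lambda(1+\|d\|)-\|d\|^2/8$.

Hence $N^r\le C\Lambda^2$ on $[-2,2]$, and optimal paths from there have $\|d\|\le C\Lambda$. Using the optimal path of each problem as a trial path in the other, we get

$$|N^r-N^\infty|\le C\Lambda^2/r^2\qquad\text{on }[-2,2]. \tag{21}$$

(ii) *Domination.* The trial path $d(t)=-\frac14m(1-e^{-t})$ and (20) give $N^r\ge m^2/16-C\xi(1+|m|)$ on $[-2,2]$. So $K_r(m)=0$ unless $|m|\le C\xi$. In that case $b_\pm(N^r)\le C\xi$ on $[-2,2]$. By (7) and the definition of $\xi$, every steady state in $[0,1]$ then lies in $\mathcal Z_{C\xi}$. Thus, for all $r$,

$$K_r(m)\le\#(\mathcal Z_{C\xi}\cap[0,1])\;\mathbf 1\{|m|\le C\xi\}. \tag{22}$$

By Brownian scaling $\mathcal Z_a$ has the law of $a^{-2}\mathcal Z_1$. Renewal counts have all moments, so the $L^4$ norm of $\#(\mathcal Z_a\cap[0,1])$ is at most $Ca^2$ for $a\ge1$. Splitting according to the integer $a=\lceil C\xi\rceil$, we find that the $L^2$ norm of the right side of (22) is at most

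$$\sum_{a\ge\max(1,|m|)}Ca^2\,P(\lceil C\xi\rceil=a)^{1/4}\le\frac C{1+m^2}. \tag{23}$$

(iii) *Averaging.* Fix $m$. By (21), (22) and Lemmas 2 and 3, $K_r(m)\to K_\infty(m)$ almost surely. By (23) the convergence also holds in $L^2$.

Let $\vartheta_y$ denote the shift of the Brownian increments by $y$. For the problem (17) we have $K=\int\#(\Omega\cap[y,y+1])\,dy$, so

$$\frac K{r^2}=\int_{-\infty}^\infty K_r(m)\circ\vartheta_{mr^2}\,dm .$$

By (23) and dominated convergence, replacing $K_r$ by $K_\infty$ changes this integral by $o(1)$ in $L^2$. The mean of the new integral is the constant in (18). Its variance is

$$\iint\operatorname{Cov}\big(K_\infty(m),\ K_\infty(m')\circ\vartheta_{(m'-m)r^2}\big)\,dm\,dm' .$$

For $m\ne m'$ the integrand tends to zero, since the shift is mixing. It is dominated by (23), so the variance tends to zero. This proves (18). □
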